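# A Short Proof of an O(p log p) Iteration Bound for Radzik's Algorithm, with an Application to Inverse Dominant Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Radzik's algorithm is Newton's method for maximizing a ratio of two linear functions over a set of 0–1 vectors of length $p$, where the denominator is positive on that set and the optimal ratio is non-negative. Wang, Yang and Zhang proved that it takes $O(p^2\log p)$ iterations. We give a simpler, self-contained proof, which shows that the same algorithm stops in fewer than $4p\log_2(4p)$ iterations. The proof consists of Radzik's one-step inequality, a pigeonhole count and two inner products. It follows that their procedure for inverse dominant problems under weighted $l_\infty$ norm, with $n$ elements and positive unit costs, solves only $O(n\log n)$ subproblems.

**Key words:** dominant set, inverse problem, linear fractional combinatorial optimization, Newton–Dinkelbach method, pigeonhole principle

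## 1. Introduction

Inverse optimization asks for the cheapest change of data that gives a problem some prescribed property. Zhang and Liu [10] unified many such questions under weighted $l_\infty$ norm by means of dominant sets. Wang, Yang and Zhang [9] added a model based on weak dominance, and solved it by a procedure whose analysis rests on Newton's method for *linear fractional combinatorial optimization* (LFCO).

That method goes back at least to Dinkelbach [2]. For problems in $p$ binary variables, Radzik bounded its number of iterations by $O(p^4\log^2p)$ in [4] and by $O(p^2\log^2p)$ in [5]. The main theorem of [9] (Theorem 3.5 there) lowers the bound to $O(p^2\log p)$. Its proof depends on a lemma of Goemans (see [5, 6]): if the values of a fixed linear function on a sequence of vectors in $\{-1,0,1\}^p$ are positive and at least halve at each step, then the sequence has length $O(p\log p)$. The usual proof of this lemma passes to a vertex of an auxiliary polyhedron and estimates it by Cramer's rule. In [9] the iterations are divided into two classes and the lemma is applied to each. For the second class one must first clear denominators and encode the resulting products in dimension $2p^2$.

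More recently, Dadush, Koh, Natura and Végh [1] obtained $O(p\log p)$ iterations for a modified algorithm with look-ahead steps, by applying Goemans' lemma to a Bregman divergence. Kamiyama [3] also combines look-ahead with this lemma, for the quickest transshipment problem. These analyses depend on the extra steps. For the unmodified algorithm we know of no earlier improvement on [9].

In this paper we prove the theorem of [9] without Goemans' lemma, without a division into cases, and without raising the dimension. We observe that a Newton iterate can be a linear combination of much later iterates only if the coefficients are exponentially large. On the other hand, among any $2p$ binary vectors, one is a combination of later ones with small coefficients. Comparing the two statements gives $O(p\log p)$ iterations, a factor $p$ better than the bound to be proved.

Two of the ingredients are old, and we include their short proofs. Theorem 3.1 is due to Radzik [4–6], and Theorem 3.2 is a special case of the pigeonhole lemma of Thue and Siegel [7, 8]. The general idea of opposing geometric decay to the discreteness of binary vectors comes from Radzik and Goemans. Our contribution is Theorem 3.3 and its combination with these ingredients.

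Section 2 reduces the inverse dominant problem to an LFCO problem. Section 3 contains the whole proof of the iteration bound and can be read on its own. Logarithms are to base 2, and $ax$ denotes the inner product of $a$ and $x$.

## 2. The Inverse Dominant Problem and Its Solution Procedure

We recall the model and procedure of [9], with slightly different notation. The data are an $n$-element set $E$, a subset $S\subseteq E$, a non-empty family $\mathcal F$ of subsets of $E$, and a real number $c$. Each $e\in E$ has a weight $w(e)$, a bound $u(e)$ with $0\le u(e)\le w(e)$, and a unit cost $q(e)>0$. The *deficiency* of $F\in\mathcal F$ is

$$d_w(F)=\sum_{e\in F\setminus S}w(e)-\sum_{e\in F\cap S}w(e),$$

and $S$ is *weakly dominant* if some deficiency is at most $c$. The inverse problem is

$$\text{(IP)}\qquad \min_{w'}\ \max_{e\in E}\,q(e)|w'(e)-w(e)|\quad\text{s.t.}\quad \min_{F\in\mathcal F}d_{w'}(F)\le c,\quad |w'(e)-w(e)|\le u(e)\ \ (e\in E).$$

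For $r\ge0$, form $w_r$ by moving each $w(e)$ a distance $\min\{r/q(e),u(e)\}$, upwards on $S$ and downwards elsewhere. Among the changes that respect the bounds and cost at most $r$, this one minimizes all deficiencies simultaneously. The function

$$D(r)=\min_{F\in\mathcal F}d_{w_r}(F)$$

is continuous and non-increasing, and (IP) is solved by $w_{r^*}$, where $r^*$ is the least $r\ge 0$ with $D(r)\le c$. By a *subproblem* we mean the computation of a set attaining $D(r)$ for one value of $r$.

Let $0=\beta_0<\dots<\beta_M$ be the distinct numbers among $0$ and the products $q(e)u(e)$. If $D(0)\le c$, then $w$ itself is optimal. If $D(\beta_M)>c$, then (IP) is infeasible. In the remaining case the procedure is as follows.

**Phase 1.** Find by binary search an index $k$ with $D(\beta_k)\le c<D(\beta_{k-1})$. Let $\mu(F)$ be the sum of $1/q(e)$ over those $e\in F$ with $q(e)u(e)\ge\beta_k$.

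**Phase 2.** Start from $r=\beta_k$. Find a set $F$ attaining $D(r)$. If $D(r)=c$, return $w_r$. Otherwise decrease $r$ by $(c-D(r))/\mu(F)$ and repeat.

The next theorem identifies Phase 2 with the algorithm stated at the beginning of Section 3. It is a form of Theorem 2.2 of [9].

THEOREM 2.1. *Suppose $D(\beta_M)\le c<D(0)$. Under the substitution $r=\beta_k-\delta$, every run of Phase 2 is a run of Radzik's algorithm on an LFCO problem in $n+1$ variables. The optimal value $\delta^*$ of that problem satisfies $r^*=\beta_k-\delta^*$.*

*Proof.* Put $\Delta=\beta_k-\beta_{k-1}$ and $A(F)=c-d_{w_{\beta_k}}(F)$. By the definition of $w_r$,

$$c-d_{w_{\beta_k-\delta}}(F)=A(F)-\delta\mu(F)\qquad(0\le\delta\le\Delta).\tag{1}$$

The choice of $k$ gives $A(F)\ge0$ for some $F$, and $A(F)<\Delta\mu(F)$ for every $F$. In particular, (1) is negative whenever $\mu(F)=0$.

Let $\mathcal X$ consist of the vectors $(\chi_F,1)\in\{0,1\}^{n+1}$ with $F\in\mathcal F$ and $\mu(F)>0$, where $\chi_F$ is the characteristic vector of $F$. Both $A(F)$ and $\mu(F)$ are linear in $(\chi_F,1)$. Maximizing $A/\mu$ over $\mathcal X$ is therefore an LFCO problem, with $0\le\delta^*<\Delta$.

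Radzik's algorithm keeps $\delta$ in $[0,\delta^*]$. There the maximum of (1) over $\mathcal F$, which equals $c-D(\beta_k-\delta)$, is non-negative, so no set with $\mu(F)=0$ attains it. Thus the two procedures have the same choices of $F$, the same stopping test and the same update.

Finally, (1) shows that for $0\le\delta\le\Delta$ we have $D(\beta_k-\delta)\le c$ exactly when $\delta\le\delta^*$. Since $D$ is non-increasing, $r^*=\beta_k-\delta^*$. □

## 3. An O(p log p) Bound for Newton's Method on LFCO Problems

Let $a,b\in\mathbb R^p$ and $\mathcal X\subseteq\{0,1\}^p$. The LFCO problem is to find

$$\delta^*=\max_{x\in\mathcal X}\frac{ax}{bx}$$

and a vector attaining it. Throughout, $bx>0$ for all $x\in\mathcal X$, and $ax\ge0$ for at least one $x\in\mathcal X$. The coordinates of $a$ and $b$ may have any signs.

**Radzik's algorithm.**

*Step 0.* Put $i=1$ and $\delta_1=0$.

*Step 1.* Choose any $x_i\in\mathcal X$ maximizing $(a-\delta_ib)x$. Put $h_i=(a-\delta_ib)x_i$ and $g_i=bx_i$.

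*Step 2.* If $h_i=0$, return $\delta_i$ and $x_i$.

*Step 3.* Put $\delta_{i+1}=ax_i/bx_i=\delta_i+h_i/g_i$, increase $i$ by one, and return to Step 1.

We have $h_1\ge0$ by assumption, and $h_{i+1}\ge(a-\delta_{i+1}b)x_i=0$. Hence $h_i>0$ unless iteration $i$ is the last, and the $\delta_i$ increase within $[0,\delta^*]$. If $h_i=0$, then $ax/bx\le\delta_i$ on $\mathcal X$ with equality at $x_i$, so the output is optimal.

We begin with the two known facts.

THEOREM 3.1 (Radzik [4–6]). *If iteration $i$ is not the last, then $g_{i+1}\le g_i$ and $g_{i+1}h_{i+1}\le\frac14g_ih_i$.*

*Proof.* By the choice of $x_i$,

$$h_i\ge(a-\delta_ib)x_{i+1}=h_{i+1}+\frac{h_i}{g_i}\,g_{i+1}.$$

So the non-negative numbers $h_{i+1}/h_i$ and $g_{i+1}/g_i$ have sum at most $1$. Each is then at most $1$, and their product is at most $1/4$. □

THEOREM 3.2 (Thue, Siegel [7, 8]). *For any non-zero $y_1,\dots,y_{2p}\in\{0,1\}^p$, there are an index $k<2p$ and real numbers $\lambda_l$ such that*

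$$y_k=\sum_{l>k}\lambda_ly_l,\qquad\sum_{l>k}|\lambda_l|<4p^2.$$

*Proof.* There are $(2p+1)^{2p}$ ways to choose $z_1,\dots,z_{2p}\in\{0,\dots,2p\}$. The sum $\sum_l z_ly_l$ always lies in $\{0,\dots,4p^2\}^p$, which has only $(4p^2+1)^p<(2p+1)^{2p}$ elements. So two choices give the same sum. Their difference is a non-trivial linear relation with integer coefficients of absolute value at most $2p$.

Solve this relation for the first $y_k$ whose coefficient is non-zero. This leaves fewer than $2p$ coefficients $\lambda_l$, each of absolute value at most $2p$. As $y_{2p}\neq0$, we have $k<2p$. □

We now show that iterates far apart admit no such relation.

THEOREM 3.3. *Suppose that the algorithm performs at least $t$ iterations and that $i+2\le m\le t$. If $x_i=\sum_{j=m}^t\lambda_jx_j$, then*

$$R:=\sum_{j=m}^t|\lambda_j|\ \ge\ 2^{m-i-1}.$$

*Proof.* We take the inner product of the relation with $b$ and with $a-\delta_mb$. For $j\ge m$ we have $g_j\le g_m$ and $\delta_j\ge\delta_m$, and $x_m$ maximizes $(a-\delta_mb)x$. Thus the vectors on the right satisfy

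$$0<bx_j\le g_m,\qquad 0\le h_j\le(a-\delta_mb)x_j\le h_m.\tag{2}$$

Since $ax_i=\delta_{i+1}g_i$, the vector on the left satisfies

$$bx_i\ge g_{i+1},\qquad |(a-\delta_mb)x_i|=(\delta_m-\delta_{i+1})g_i\ge(\delta_{i+2}-\delta_{i+1})g_{i+1}=h_{i+1}.\tag{3}$$

By (2), (3) and the triangle inequality, $g_{i+1}\le Rg_m$ and $h_{i+1}\le Rh_m$. Multiplying these and applying Theorem 3.1 gives

$$g_{i+1}h_{i+1}\le R^2g_mh_m\le R^2\,4^{-(m-i-1)}\,g_{i+1}h_{i+1}.$$

Iteration $i+1$ is not the last, so $g_{i+1}h_{i+1}$ is positive and can be cancelled. □

The main theorem follows by comparing Theorems 3.2 and 3.3.

THEOREM 3.4. *Let $a,b\in\mathbb R^p$ and $\mathcal X\subseteq\{0,1\}^p$, with $bx>0$ for all $x\in\mathcal X$ and $ax\ge0$ for some $x\in\mathcal X$. However ties are broken, Radzik's algorithm returns an optimal solution in fewer than $4p\log(4p)$ iterations.*

*Proof.* Let $L=1+\lceil\log(4p^2)\rceil$, so that $3\le L<2\log(4p)$. Suppose that the algorithm performs $2pL$ iterations. The vectors $x_L,x_{2L},\dots,x_{2pL}$ are non-zero because $bx_j>0$. By Theorem 3.2, some $x_{kL}$ is a combination of $x_{(k+1)L},\dots,x_{2pL}$ with $R<4p^2$. Theorem 3.3, with $i=kL$ and $m=(k+1)L$, gives $R\ge2^{L-1}\ge4p^2$, a contradiction. Hence there are fewer than $2pL<4p\log(4p)$ iterations. □

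In particular, the $O(p^2\log p)$ bound of [9] holds. By Theorem 2.1, Phase 2 returns an optimal solution of (IP) in fewer than $4(n+1)\log(4n+4)$ iterations. Phase 1 adds only $O(\log n)$ subproblems, so the whole procedure solves $O(n\log n)$ of them.

## 4. Conclusion

Under the standard assumptions of Theorem 3.4, the unmodified Newton method takes $O(p\log p)$ iterations, the order previously established for its look-ahead variant. The quantity that decays geometrically, $g_ih_i$, is a product of two linear expressions. Encoding such products as a single linear function, as is done in [9] in order to use Goemans' lemma, squares the dimension. A linear relation among the iterates controls both factors at once and can be found in dimension $p$. This accounts for both the shorter proof and the smaller bound.
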